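# A Convergence Theory for Deep Learning without Over-Parameterization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Convergence theorems for randomly initialized neural networks with arbitrary labels require at least as many parameters as training samples. Hand-built deep networks can memorize $n$ samples with only $\widetilde O(\sqrt n)$ parameters. It has been open whether training can reach such a solution from random weights.

We prove that it can. Take a layer-normalized ReLU network of polylogarithmic width and depth $L$, with Gaussian weights and two input coordinates fed to every layer. A noisy, normalized gradient method with a sufficient-decrease test, run on the first layer, fits arbitrary bounded labels on $n=dL/\mathsf{polylog}(n)$ Gaussian inputs in $\mathbb R^d$. It takes $\widetilde O(L)$ iterations. For $d\approx\sqrt n$, the whole network has $\widetilde O(\sqrt n)$ parameters. Both bounds are optimal up to logarithmic factors, even for algorithms with unlimited running time. Without the two extra inputs, $\widetilde O(n^{2/3})$ parameters suffice when $d\approx n^{2/3}$.

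The mechanism is gradient explosion. Different samples have exponentially different sensitivities, so a decaying learning rate writes their labels into different digits of the same weights.

# 1 Introduction

Allen-Zhu, Li and Song [3] proved that gradient descent trains a depth-$L$ ReLU network on $n$ separated samples once the width is polynomial in $n$ and $L$. Later work reduced the required size [20, 28]. For random inputs it has reached $\widetilde O(n)$ parameters [7, 10, 18], which is usually called the *minimum* over-parameterization.

From the viewpoint of expressive power, $n$ parameters are far from the minimum. A ReLU network with $p$ weights and $L$ layers can have VC dimension $\widetilde\Theta(pL)$ [5]. Park et al. [21] memorize $n$ separated samples with $\widetilde O(n^{2/3})$ parameters, and Vardi, Yehudai and Shamir [25] reach the optimal $\widetilde O(\sqrt n)$. These constructions write the data into the weights by hand and read it out with a purpose-built circuit. Vardi et al. close by asking whether training with algorithms such as GD or SGD can memorize with significantly fewer than $n$ parameters. We study the following questions.

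*Does efficient training from random initialization need over-parameterization at all?*

*If not, can it use the full capacity that depth provides?*

**Motivation.** A central point of [3] is that gradients do not explode at their initialization, so depth costs only a polynomial factor. Depth remains a cost there: all the bounds get worse with $L$. If each ReLU is followed by layer normalization, gradients do explode. We show that this allows depth to replace over-parameterization.

## 1.1 Our Result

Consider $n$ Gaussian inputs in $\mathbb R^d$, labels in $[-1,1]$, and a random network of width $\mathsf{polylog}(n)$ and depth $L$. Our gradient method fits every label to accuracy $1/\mathsf{polylog}(n)$ in the following two cases. In particular, it reaches 100% training accuracy on binary labels.

- The network is plain and fully connected, and $n\le d\sqrt L/\mathsf{polylog}(n)$.
- Each layer also receives two coordinates of the input, and $n\le dL/\mathsf{polylog}(n)$.

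The second bound matches a counting bound valid for every algorithm. To our knowledge, no earlier guarantee from a standard random initialization fits arbitrary labels with $o(n)$ parameters.

**Our Contributions.**

- We describe the landscape of a very deep random network near a typical input. At an exponentially small scale it is one-dimensional and passes through every label value. (See Section 4.1.)
- We prove that this scale varies from input to input over exponentially wide ranges. (See Section 4.2.)
- We show that the samples being fitted at one scale barely disturb each other or the samples fitted earlier. (See Section 10.)

**Scope.** The inputs are Gaussian, whereas [3, 25] allow worst-case separated inputs. Only the first layer is trained, although we count all the weights. The method is not vanilla GD or SGD, and for those the question of [25] remains open. We use exact arithmetic and step sizes $e^{-\Theta(L)}$. High precision is unavoidable, since $p$ weights that store $n$ random labels need $\Omega(n/p)$ bits each [25].

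## 1.2 Other Related Works

Polylogarithmic width is known to suffice when the labels satisfy a margin condition [8, 14]. With a constant margin, that condition excludes arbitrary labels.

Chaotic signal propagation in wide random networks was described in [23]. Normalization is known to decorrelate inputs [2] and to cause exploding gradients [22, 24]. The explosion is treated in those works as an obstacle to training.

The ingredients of our algorithm are standard. The test is a form of Armijo's condition [4], applied to individual samples as in [26]. Bounding each sample's contribution and then adding noise is the recipe of private gradient descent [1]. Our use of the noise follows the idea that privacy controls adaptivity [11, 17].

# 2 Preliminaries

We write $\|\cdot\|$ for Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm. Let $\phi$ be the ReLU and let $\Pi=\mathbf I-\frac1m\mathbf 1\mathbf 1^\top$. For $g\in\mathbb R^m$, define
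$$\Gamma(g)=\frac{\Pi\phi(g)}{\|\Pi\phi(g)\|}.$$
Thus $\sqrt m\,\Gamma$ is a ReLU followed by layer normalization. If $\Pi\phi(g)=0$, we let $\Gamma(g)$ be a fixed unit vector.

Let $q\in\{0,2\}$, and let $\zeta$ consist of the first $q$ coordinates of the input $x\in\mathbb R^d$. The network is
$$g_0=\mathbf Ax,\qquad h_\ell=\Gamma(g_\ell),\qquad g_\ell=\mathbf W_\ell h_{\ell-1}+\tfrac1{\sqrt m}\mathbf V_\ell\zeta\quad(1\le\ell\le L),\qquad f(x)=\langle B,h_L\rangle .$$
It has $md+Lm(m+q)+m$ parameters. The case $q=0$ is the plain network. We write $f(x)=\Phi(\mathbf Ax,\zeta)$, and omit $\zeta$ when it is fixed.

**Definition 2.1** (random initialization). *All weights are independent. Entries of $\mathbf A$ are $\mathcal N(0,1/d)$, and entries of $\mathbf W_\ell,\mathbf V_\ell,B$ are $\mathcal N(0,1)$.*

In terms of the normalized activations $\sqrt m\,h_\ell$, every weight after the first layer has the usual variance $1/m$.

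**Assumption 2.2.** *The pairs $(x_i,y_i)$, $i\in[n]$, are independent of each other and of the weights. Each $x_i\sim\mathcal N(0,\mathbf I_d)$, and $y_i\in[-1,1]$ may depend on $x_i$ arbitrarily.*

**Assumption 2.3.** *The number $n$ is sufficiently large. For a sufficiently large absolute constant $C$, we have $m\ge\log^Cn$, $d\ge m^C$ and $m^C\le L\le n^2$.*

## 2.1 Objective and Gradient

Sample $i$ has loss $F_i(\mathbf A)=\frac12(f(x_i)-y_i)^2$. With $\mathbf D(g)=\mathrm{diag}(\mathbb 1_{g_j>0})$, the derivative of $\Gamma$ is
$$\mathbf M(g)=\frac{(\mathbf I-\Gamma(g)\Gamma(g)^\top)\,\Pi\,\mathbf D(g)}{\|\Pi\phi(g)\|},$$
taken to be zero if the denominator vanishes. Put $\mathbf M_\ell=\mathbf M(g_\ell)$ and
$$\mathbf P_{b,a}=\mathbf M_b\mathbf W_b\mathbf M_{b-1}\cdots\mathbf W_{a+1}\mathbf M_a .$$
Back-propagation gives $\nabla\Phi=\mathbf P_{L,0}^\top B$ and $\nabla F_i=(f(x_i)-y_i)\,\nabla\Phi(\mathbf Ax_i)\,x_i^\top$.

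**Definition 2.4** (safeguarded gradient descent). *Set*
$$R=m^5,\qquad \kappa=m^{-6},\qquad\nu=m^{-10},\qquad T=RL,\qquad \rho_t=e^{-L/20-t/R}.$$
*For $t=0,\dots,T-1$, draw $U_t$ uniformly from $[1,2]$ and let $\eta_t=U_t\rho_t/\sqrt d$. Each sample with $\mathbf G_i=\nabla F_i(\mathbf A_t)\ne0$ proposes the step $\Delta=-\eta_t\mathbf G_i/\|\mathbf G_i\|_F$. Set $\Delta_{i,t}=\Delta$ if*
$$F_i(\mathbf A_t+\Delta)\le F_i(\mathbf A_t)-\kappa\,(1+\eta_t\|\mathbf G_i\|_F),\tag{2.1}$$
*and $\Delta_{i,t}=0$ in all other cases. With a fresh standard Gaussian matrix $\Xi_t$, update*
$$\mathbf A_{t+1}=\mathbf A_t+\sum_{i=1}^n\Delta_{i,t}+\frac{\nu\rho_t}{\sqrt d}\,\Xi_t .$$

An iteration costs two forward passes and one backward pass per sample. The exponents of $m$ are chosen for convenience.

# 3 Our Results and Techniques

Let $\Lambda=\sqrt L$ if $q=0$, and $\Lambda=L$ if $q=2$.

**Theorem 1** (training). *Under Assumptions 2.2 and 2.3, suppose $n\le d\Lambda/m^C$. From random initialization, with probability at least $1-1/n$, after $T=m^5L$ iterations,*
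$$|f(x_i)-y_i|\le 1/m\qquad\text{for all }i\in[n].$$

Take $m=\lceil\log^Cn\rceil$, any $d\in[m^C,n]$, and the smallest permitted depth. The total number of parameters is $\widetilde O(d+n/d)$ for $q=2$, and $\widetilde O(d+n^2/d^2)$ for $q=0$. These equal $\widetilde O(\sqrt n)$ at $d\approx\sqrt n$ and $\widetilde O(n^{2/3})$ at $d\approx n^{2/3}$, respectively.

**Theorem 2** (optimality). *Fix any $n$ inputs. Let any $p$ weights vary and fix the others. Then $(\mathrm{sign}\,f(x_i))_{i\in[n]}$ takes at most $2^{O(p(mL+\log n))}$ values.*

So an algorithm that fits uniformly random signs with probability $1/2$ needs $n=O(p(mL+\log n))$. For the first layer, $p=md$, and this reads $n=O(m^2dL)$. Hence Theorem 1 with $q=2$ is tight up to $\mathsf{poly}(m)$ for every permitted $d$ and $L$. If all weights vary, then $p\ge mL$, which forces $p=\Omega(\sqrt n)$.

# 4 Conceptual Messages and Technical Theorems

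Throughout, let
$$\chi=\frac{\pi}{\pi-1},\qquad Q=e^{\log^2n},\qquad J=\lceil\log^3n\rceil,\qquad L_1=L-J.$$
Let $\mu$ be the standard Gaussian law of a *point* $(z,\zeta)\in\mathbb R^m\times\mathbb R^q$. Running the network from $g_0=z$, we define the *sensitivity*
$$\sigma(z,\zeta)=\chi^{J/2}\,\|\mathbf P_{L_1,0}\|.$$

## 4.1 Each Sample Can Be Fitted at Its Own Scale

**Definition 4.1** (good point). *Let $\sigma=\sigma(z,\zeta)$, and let $\mathcal B$ be the ball of radius $Q^2/\sigma$ around $z$. The point is* good *if $e^{L/7}\le\sigma\le e^{L/4}$ and the following hold for a unit vector $v$ and a set $E\subset\mathbb R$ of measure at most $1/Q$. Write $s(z')=\sigma\langle v,z'-z\rangle$.*

*(a) $\|\nabla\Phi(z)\|\ge\sigma/\sqrt Q$, and $\sigma(z',\zeta)\le2\sigma$ for all $z'\in\mathcal B$.*

*(b) $|\Phi(z')-\Phi(z'')|\le m\sigma\|z'-z''\|+1/Q$ for all $z',z''\in\mathcal B$.*

*(c) On every segment in $\mathcal B$ along which $s$ varies by at least $m^2$, $\Phi$ takes every value in $[-1,1]$.*

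*(d) If $z'\in\mathcal B$ and $s(z')\notin E$, then $0<\|\nabla\Phi(z')\|\le m\sigma$ and $|\langle\nabla\Phi(z'),v\rangle|\ge\frac12\|\nabla\Phi(z')\|$.*

We always use the explicit $v$ and $E$ constructed in Sections 7 and 8.

**Theorem 3** (local landscape). *With probability at least $1-n^{-2}$ over the weights, the points that are not good have $\mu$-measure at most $n^{-8}$.*

## 4.2 Different Samples Have Different Scales

**Theorem 4** (spread). *With probability at least $1-n^{-2}$ over the weights, for every $a>0$,*
$$\mu\{(z,\zeta)\text{ good}:\ a\le\sigma(z,\zeta)\le4a\}\le m^4/\Lambda .$$

Thus only about $n/\Lambda$ samples share a scale. The first layer has to be large relative to this number rather than to $n$.

# 5 Proof Overview

Like [3], we first study the initialization and then its stability.

**Step 1: initialization.** Each layer stretches tangent vectors by about $\sqrt\chi$, with independent fluctuations. After many layers the Jacobian is nearly of rank one.

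**Step 2: landscape.** The first $L_1$ layers map $\mathcal B$ to a thin neighborhood of a short, nearly straight curve. The last $J$ layers stretch that curve until distant points on it become nearly orthogonal. The output therefore oscillates along it.

**Step 3: spread.** The logarithm of the sensitivity behaves like a random walk, so it spreads over about $\sqrt L$ values. When $q=2$, its drift depends on $\|\zeta\|$, which widens the spread to about $L$.

**Step 4: training.** While $\rho_t\sigma$ is huge, a sample fails (2.1) and has no influence on the weights. It can then be treated as a fresh Gaussian. When $\rho_t\sigma\approx m^2$, its proposals span a full oscillation, and the test accepts one that lands near the label. Much later steps are too small to matter. In between, the noise lets us bound the interference from other samples.

# Detailed Proofs

- Sections 6 and 7 treat initialization and stability.
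- Sections 8 and 9 prove Theorems 3 and 4.
- Sections 10 and 11 prove Theorems 1 and 2.

We say *with overwhelming probability* (w.o.p.) for probability $1-e^{-\Omega(m^{1/3})}$. By Assumption 2.3, this survives a union bound over $e^{O(J)}$ events. Put $\beta=m^{-1/3}$.

In Sections 6–9, the point $(z,\zeta)\sim\mu$ is independent of the weights. W.o.p. $\alpha:=\|\zeta\|^2/m\le m^{-1/2}$, and our estimates are conditional on such a $\zeta$. Also, w.o.p. $\|B\|\le2\sqrt m$ and all $\|\mathbf W_\ell\|\le3\sqrt m$.

# 6 Properties at Random Initialization

## 6.1 One Layer

Call $g$ *tame* if $\|g\|\le2\sqrt m$ and $\|\Pi\phi(g)\|\ge\sqrt m/2$.

**Fact 6.1.** *Let $g$ be tame and $\|g'-g\|\le1$. Then $\|\mathbf M(g')\|\le3/\sqrt m$ and $\|\Gamma(g')-\Gamma(g)\|\le\frac3{\sqrt m}\|g'-g\|$. If also $\mathbf D(g')=\mathbf D(g)$, then $\|\mathbf M(g')-\mathbf M(g)\|\le\|g'-g\|/\sqrt m$.*

*Proof.* The map $\Pi\phi$ is 1-Lipschitz, and its values have norm at least $\sqrt m/3$ between $g$ and $g'$. The first two derivatives of $a\mapsto a/\|a\|$ have norms $\|a\|^{-1}$ and $O(\|a\|^{-2})$. □

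Let $v_0=\frac{\pi-1}{2\pi}$ be the variance of $\phi(\mathcal N(0,1))$. If two standard Gaussians have correlation $1-u$, their ReLUs have correlation $1-\Psi(u)$. By the arc-cosine formula [9],
$$\Psi(0)=0,\qquad\Psi'(u)=\frac{\pi-\arccos(1-u)}{\pi-1}\qquad(0\le u\le2).$$
So $\Psi$ is increasing and strictly concave, $\Psi(1)=1$, and
$$\chi u\max\{\tfrac12,1-\sqrt u\}\le\Psi(u)\le\chi u,\qquad\Psi'\le0.8\ \text{ on }[0.9,2].\tag{6.1}$$

**Lemma 6.2** (one layer).

*(a) Let $g\sim\mathcal N(0,(1+\alpha)\mathbf I)$ and $\xi\sim\mathcal N(0,\mathbf I)$ be independent. W.o.p. $g$ is tame and*
$$\log\|\mathbf M(g)\xi\|=\tfrac12\log\chi\pm O(\beta)\in[\tfrac16,\tfrac15].$$

*(b) Let $(g_j,g'_j)_{j\le m}$ be i.i.d. centered Gaussian pairs with correlation $1-u$. W.o.p. $1-\langle\Gamma(g),\Gamma(g')\rangle=(1\pm O(\beta))\Psi(u)$, with constants independent of $u$.*

*Proof.* (a) Bernstein's inequality gives $\|g\|\le 2\sqrt m$, $\|\Pi\phi(g)\|^2=(1\pm O(\beta))v_0m$ and $\|\mathbf D\xi\|^2=(1\pm O(\beta))m/2$. The projections in $\mathbf M(g)$ remove two components of $\mathbf D\xi$. Given $g$, these are Gaussians of variance at most one, so w.o.p. their squares are at most $\beta m$. Finally, $1/(2v_0)=\chi$ and $\frac12\log\chi\approx0.192$.

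(b) By scale invariance, take unit variances. Let $p=\phi(g)$, $p'=\phi(g')$, $a=\Pi p$ and $a'=\Pi p'$. Each $p_j-p'_j$ has mean zero, variance $2v_0\Psi(u)$ and subgaussian norm $O(\sqrt u)$. Bernstein's inequality gives, w.o.p.,
$$\|p-p'\|^2=2v_0m\Psi(u)\pm\beta mu,\qquad\Big|\sum_j(p_j-p_j')\Big|+\Big|\sum_j(p_j^2-p_j'^2)\Big|\le\beta m\sqrt u .$$
It also gives $\sum_j(p_j+p'_j)\le m$ and $\|a\|^2,\|a'\|^2=(1\pm O(\beta))v_0m$. Therefore
$$\|a-a'\|^2=(1\pm O(\beta))\,2v_0m\Psi(u),\qquad(\|a\|-\|a'\|)^2=O(\beta^2mu).$$
Substitute these into
$$2-2\langle\Gamma(g),\Gamma(g')\rangle=\frac{\|a-a'\|^2-(\|a\|-\|a'\|)^2}{\|a\|\|a'\|}.\qquad\square$$

## 6.2 Products of Jacobians

We follow an orthonormal frame through the layers, as in the classical analysis of Gaussian matrix products [19]. Draw independent standard Gaussians $\xi_0,\xi_0'\in\mathbb R^m$. Let $(w_\ell,w'_\ell)$ be the Gram–Schmidt orthonormalization of $(\mathbf M_\ell\xi_\ell,\mathbf M_\ell\xi'_\ell)$, and set
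$$\xi_{\ell+1}=\mathbf W_{\ell+1}w_\ell,\qquad\xi'_{\ell+1}=\mathbf W_{\ell+1}w'_\ell.$$
In degenerate cases, complete the frame inside $h_\ell^\perp$ by a fixed rule.

The vectors $h_\ell,w_\ell,w'_\ell$ are orthonormal. Hence, given $\zeta$, all the vectors $g_\ell,\xi_\ell,\xi'_\ell$ are independent Gaussians. Put
$$X_\ell=\log\|\mathbf M_\ell\xi_\ell\|,\qquad S_b=\sum_{\ell=0}^bX_\ell,\qquad S_{-1}=0,\qquad L_0=\lfloor L/2\rfloor.$$

**Lemma 6.3** (Jacobians). *With probability at least $1-n^{-14}$, for all $0\le a\le b\le L_1$:*

*(a) $g_b$ is tame, its entries have magnitude at least $n^{-20}$, and $X_b\in[\frac16,\frac15]$;*

*(b) $n^{-20}\le\|\mathbf P_{b,a}\|/e^{S_b-S_{a-1}}\le n^{20}$;*

*(c) the second singular value of $\mathbf P_{L_0,0}$ is at most $n^{50}e^{S_{L_0}-m}$.*

*Proof.* Part (a) follows from Lemma 6.2a and the bounded Gaussian density.

For (b), we have $\|\mathbf P_{b,a}\xi_a\|=e^{S_b-S_{a-1}}$, and $\xi_a$ is independent of $\mathbf P_{b,a}$. W.o.p. $\|\xi_a\|\le2\sqrt m$. Its component along the top right singular vector has magnitude at least $n^{-20}$, except with probability $n^{-20}$. Take a union bound over $O(n^4)$ pairs.

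For (c), write $\mathbf P=\mathbf P_{L_0,0}$, with top singular values $s_1,s_2$. The area spanned by $\mathbf P\xi_0$ and $\mathbf P\xi_0'$ is at least $s_1s_2$ times the absolute determinant of a $2\times2$ standard Gaussian matrix. That factor exceeds $n^{-30}$ except with probability $O(n^{-15})$.

The same area equals $\prod_{\ell\le L_0}e^{X_\ell+X'_\ell}\sin\theta_\ell$. Here $X'_\ell=\log\|\mathbf M_\ell\xi_\ell'\|$, and $\theta_\ell$ is the angle between $\mathbf M_\ell\xi_\ell$ and $\mathbf M_\ell\xi'_\ell$. Any i.i.d. unit vectors $u,u'\in\mathbb R^m$ satisfy $\mathbb E\langle u,u'\rangle^2=\|\mathbb Euu^\top\|_F^2\ge1/m$. By this and the symmetry between $\xi_\ell$ and $\xi'_\ell$, the independent bounded variables
$$Z_\ell=\big(X_\ell'-X_\ell-\tfrac12\cos^2\theta_\ell\big)\,\mathbb 1_{X_\ell,X'_\ell\in[1/6,1/5]}$$
have mean at most $-1/(3m)$. Hoeffding's inequality gives $\sum_{\ell\le L_0}Z_\ell\le-m$ w.o.p., and w.o.p. all the indicators equal one. Since $\log\sin\theta\le-\frac12\cos^2\theta$, we get $s_1s_2\le n^{30}e^{2S_{L_0}-m}$. Divide by the lower bound on $s_1$ from (b). □

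# 7 Stability against Perturbations of the First Layer

Let $\sigma_1=\|\mathbf P_{L_1,0}\|$, so that $\sigma=\chi^{J/2}\sigma_1$. Let $v$ be the top right singular vector of $\mathbf P_{L_0,0}$. In this section and the next, $g'_b$, $\mathbf M'_b$ and $\mathbf P'_{b,a}$ are computed at $(z',\zeta)$.

**Lemma 7.1** (stability). *Suppose the conclusions of Lemma 6.3 hold and all $\|\mathbf W_\ell\|\le3\sqrt m$. Then $e^{L/7}\le\sigma\le e^{L/4}$. The map $z'\mapsto h_{L_1}(z')$ is smooth on $\mathcal B$, and for every $z'\in\mathcal B$,*
$$\|\mathbf P'_{L_1,0}-\mathbf P_{L_1,0}\|\le e^{-J/7}\sigma_1,\qquad\|\mathbf P'_{L_1,0}(\mathbf I-vv^\top)\|\le e^{-m/2}\sigma_1 .$$

*Proof.* The range of $\sigma$ follows from Lemma 6.3a,b. Put $\omega_b=e^{S_b}Q^2/\sigma$. For $b\le L_1$,
$$\omega_b\le n^{20}Q^2\chi^{-J/2}e^{-(L_1-b)/6}\le e^{-(L-b)/6}.$$
We prove by induction on $b$ that, for all $z'\in\mathcal B$ and $a\le b$,
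$$\|g_b'-g_b\|\le n^{21}\omega_b,\qquad\|\mathbf P'_{b,a}-\mathbf P_{b,a}\|\le n^{70}\omega_b\,e^{S_b-S_{a-1}}.\tag{7.1}$$
The first bound excludes sign changes in layer $b$, because $n^{21}\omega_b<n^{-20}$.

Assume (7.1) for the layers $j<b$. Then $\|\mathbf P'_{j,a}\|\le2n^{20}e^{S_j-S_{a-1}}$ for these layers, and $h_{b-1}$ is smooth on $\mathcal B$ with Jacobian $\mathbf P'_{b-1,0}$. Integrating from $z$ to $z'$ and multiplying by $\mathbf W_b$ gives the first bound. (For $b=0$ it is immediate.)

By Fact 6.1, $\|\mathbf M'_j-\mathbf M_j\|\le n^{21}\omega_b$ for all $j\le b$. Now telescope:
$$\mathbf P'_{b,a}-\mathbf P_{b,a}=\sum_{j=a}^b(\mathbf P_{b,j+1}\mathbf W_{j+1})(\mathbf M'_j-\mathbf M_j)(\mathbf W_j\mathbf P'_{j-1,a}).$$
The first factor is omitted for $j=b$, and the last for $j=a$. Each of the at most $n^2$ terms has norm at most $18mn^{61}\omega_be^{S_b-S_{a-1}}$. This completes the induction.

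The first displayed conclusion is (7.1) with $(b,a)=(L_1,0)$. For the second, (7.1) and Lemma 6.3c give
$$\|\mathbf P'_{L_0,0}(\mathbf I-vv^\top)\|\le n^{O(1)}e^{S_{L_0}-m}.$$
Multiply on the left by $\mathbf P'_{L_1,L_0+1}\mathbf W_{L_0+1}$, whose norm is at most $n^{O(1)}e^{S_{L_1}-S_{L_0}}$. □

# 8 Theorem 3: Local Landscape

*Proof of Theorem 3.* We show that $(z,\zeta)$ is good with probability at least $1-n^{-10}$, jointly over the point and the weights. Markov's inequality then gives the theorem.

Condition on the point and on the layers up to $L_1$, and assume the conclusions of Lemma 7.1. They already give the range of $\sigma$ and the second half of (a). Define
$$\gamma(s)=h_{L_1}(z+sv/\sigma),\qquad|s|\le Q^2.$$
Integrating the bounds of Lemma 7.1 gives
$$\|\gamma(s)-\gamma(\tilde s)\|=(1\pm o(1))\chi^{-J/2}|s-\tilde s|,\qquad\|h_{L_1}(z')-\gamma(s(z'))\|\le e^{-m/2}\quad(z'\in\mathcal B).\tag{8.1}$$
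Let $\Theta$ be the map from $h_{L_1}$ to the output. It uses only the last $J$ layers and $B$, which are still fresh.

**Net.** Take all multiples of $1/\lceil e^{9J}\rceil$ in $[-Q^2,Q^2]$. There are at most $e^{10J}$ of them. W.o.p. the pre-activations of the last $J$ layers are tame at all net points.

If $s$ is the net point nearest to $s(z')$, then $\|h_{L_1}(z')-\gamma(s)\|\le e^{-8J}$. By Fact 6.1, each layer enlarges this distance by a factor of at most 9. So corresponding pre-activations differ by at most $e^{-5J}$. In particular, $\Phi$ is continuous on $\mathcal B$ and
$$|\Phi(z')-\Theta(\gamma(s))|\le e^{-4J}.\tag{8.2}$$

**Property (b).** For two net points $s,\tilde s$, let $u_\ell$ be one minus the inner product of their activations in layer $\ell$. Their next pre-activations have correlation $1-u_\ell/(1+\alpha)$. Since $\Psi$ is concave and increasing, $\log\Psi(u)$ is 1-Lipschitz in $\log u$. So the relative errors in Lemma 6.2b only add up. W.o.p., for all pairs,
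$$u_L=(1\pm O(\beta J))\,\Psi^{\circ J}(u_{L_1}).\tag{8.3}$$
By (6.1) and (8.1), the final activations are within distance $2|s-\tilde s|$. The outputs are therefore within $4\sqrt m\,|s-\tilde s|$. Together with (8.2), this proves (b).

**Property (c).** Suppose $|s-\tilde s|\ge m$. Then $m^2\chi^{-J}/3\le u_{L_1}\le1$.

While the iterates of $\Psi$ are below $0.01$, they grow geometrically. So the factors $1-\sqrt u$ in (6.1) have product $\Omega(1)$. The iterates therefore reach $0.01$, and then $0.9$, within $\log_\chi(1/u_{L_1})+O(1)$ steps. At least $4\log m$ steps remain, and each multiplies the distance to 1 by at most $0.8$. By (8.3), the final activations have inner product at most $m^{-1/4}$ in magnitude.

Now take $J^2$ net points in arithmetic progression with difference $m$. Over the randomness of $B$, their outputs form a Gaussian vector with covariance between $\frac12\mathbf I$ and $\frac32\mathbf I$. Write it as $Y+Y'$, where the summands are independent, $Y'\sim\mathcal N(0,\frac12\mathbf I)$, and $\mathrm{Cov}(Y)\preceq\mathbf I$.

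Except with probability $e^{-\Omega(J^2)}$, we have $\|Y\|^2\le4J^2$, so half of the coordinates of $Y$ lie in $[-3,3]$. Using $Y'$, some output then exceeds $2$ and some output is below $-2$, again except with probability $e^{-\Omega(J^2)}$. Take a union bound over the progressions.

Every subinterval of $[-Q^2,Q^2]$ of length $m^2$ contains such a progression. So (8.2) and continuity give (c).

**Properties (a) and (d).** Let $b(h)=(\mathbf I-hh^\top)\nabla\Theta(h)$. Fix a net point $s$ and a unit vector $w\perp\gamma(s)$, and follow $w$ through the last $J$ layers as in Section 6.2. By Lemma 6.2a, w.o.p.
$$\langle b(\gamma(s)),w\rangle=(1\pm o(1))\,\chi^{J/2}\,G,\qquad G=\langle B,w_L\rangle\sim\mathcal N(0,1).\tag{8.4}$$
Applying this to an orthonormal basis of $\gamma(s)^\perp$ gives $\|b(\gamma(s))\|\le2m^{3/4}\chi^{J/2}$ w.o.p. at all net points. Applying it to the unit tangent of $\gamma$ gives
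$$\langle\nabla\Phi(z+sv/\sigma),v\rangle=(1\pm o(1))\,\sigma G.$$
At $s=0$, this proves the first half of (a), except with probability $O(Q^{-1/2})$.

Call a net point *regular* if this directional derivative has magnitude at least $e^{-J/50}\sigma$, and all its pre-activations in the last $J$ layers have magnitude at least $e^{-J}$. Each net point is irregular with probability $O(e^{-J/50})$. Let $E$ consist of the numbers in $[-Q^2,Q^2]$ whose nearest net point is irregular. By Markov's inequality, $E$ has measure at most $1/Q$, except with probability $O(Q^3e^{-J/50})$.

Let $z'\in\mathcal B$ with $s(z')\notin E$, and let $s$ be the nearest net point. The two have the same signs in the last $J$ layers. Fact 6.1 and telescoping give
$$\|b(h_{L_1}(z'))-b(\gamma(s))\|\le O(\sqrt m\,J\,9^Je^{-5J})\le1 .$$
We have $\nabla\Phi(z')=\mathbf P_{L_1,0}'^\top\,b(h_{L_1}(z'))$. Lemma 7.1 now shows that:

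- this gradient has norm at most $m\sigma$;
- its component along $v$ has magnitude at least $(e^{-J/50}-e^{-J/8})\sigma$;
- its component orthogonal to $v$ has norm at most $me^{-m/2}\sigma$.

This proves (d). The failure probabilities sum to less than $n^{-10}$. □

# 9 Theorem 4: Spread of the Sensitivities

We use the following result of Bobkov and Chistyakov [6, Theorem 1].

**Fact 9.1.** *Let $\mathcal M(Y)$ denote the essential supremum of the density of $Y$. For independent random vectors $Y_1,\dots,Y_N$ in $\mathbb R^k$,*
$$\mathcal M(Y_1+\dots+Y_N)^{-2/k}\ge\frac1e\sum_{\ell=1}^N\mathcal M(Y_\ell)^{-2/k}.$$

In this section $k=\lceil\log n\rceil$. We send $k$ independent copies of $(z,\zeta,\xi_0)$ through the same network, and mark the quantities of Section 6.2 with the index $i$ of the copy. Given the earlier layers, the $m$ rows of $(g_{\ell,i},\xi_{\ell,i})_{i\le k}$ are i.i.d. Gaussian vectors in $\mathbb R^{2k}$. Let $\Sigma_\ell$ be their covariance.

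**Lemma 9.2.** *There is an absolute constant $c>0$ such that w.o.p. $c\mathbf I\preceq\Sigma_\ell\preceq3k\mathbf I$ for all $\ell\le L_1$.*

*Proof.* We have $\Sigma_0=\mathbf I$, and the upper bound follows from the trace. The matrix $\Sigma_{\ell+1}$ dominates the Gram matrix of $(h_{\ell,i},w_{\ell,i})_i$, so it suffices to bound that Gram matrix below.

For $i\ne j$, Lemma 6.2b gives $\langle h_{0,i},h_{0,j}\rangle=O(\beta)$. By (6.1), it also gives inductively
$$|\langle h_{\ell+1,i},h_{\ell+1,j}\rangle|\le0.8\,|\langle h_{\ell,i},h_{\ell,j}\rangle|+O(\beta).$$
So w.o.p. the pre-activations of distinct copies have correlation $O(\beta)$ in every layer.

Consider one row $(g_i,\xi_i)_i$ of a layer, and let $\hat g_i$ be $g_i$ scaled to unit variance. Project $\phi(g_i)$ and $\mathbb 1_{g_i>0}\,\xi_i$ onto the Hermite polynomials of total degree four. The projections are multiples of $\mathrm{He}_4(\hat g_i)$ and $\mathrm{He}_3(\hat g_i)\xi_i$. The coefficients are bounded away from zero, because
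$$\mathbb E[\phi(\hat g)\mathrm{He}_4(\hat g)]=\mathbb E[\mathbb 1_{\hat g>0}\mathrm{He}_3(\hat g)]=-1/\sqrt{2\pi}.$$
For the same $i$, the two projections are orthogonal. For $i\ne j$, every pairing in Wick's formula joins $\hat g_i$ to $\hat g_j$ at least twice, so the inner products are $O(\beta^2)$. Hence these $2k$ variables have covariance at least $\Omega(1)\mathbf I$.

By Bernstein's inequality, w.o.p. the Gram matrix of the vectors $\Pi\phi(g_{\ell,i})/\sqrt m$ and $\Pi\mathbf D(g_{\ell,i})\xi_{\ell,i}/\sqrt m$ is entrywise within $O(\beta)$ of that covariance. These vectors have norm at most one, and $(h_{\ell,i},w_{\ell,i})$ orthonormalizes the $i$-th pair. This change of basis lowers the least eigenvalue by a factor of at most two. □

Let $\mathcal G$ be the information in all the $\zeta_i$, all the $g_{\ell,i}$, and all the directions $\hat\xi_{\ell,i}=\xi_{\ell,i}/\|\xi_{\ell,i}\|$, for $\ell\le L_1$. It determines every $h_{\ell,i}$, $w_{\ell,i}$ and $\Sigma_\ell$.

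**Lemma 9.3.** *On a $\mathcal G$-measurable event of overwhelming probability, the conditional density of $(S_{L_1,i})_{i\le k}$ given $\mathcal G$ is at most $(8m^2/\sqrt L)^k$.*

*Proof.* Take the event on which Lemma 9.2 holds, all $g_{\ell,i}$ are tame, and all $\mathbf M(g_{\ell,i})\hat\xi_{\ell,i}\ne0$. Let $r_\ell=(\|\xi_{\ell,i}\|)_i$. Then $X_{\ell,i}$ equals $\log r_{\ell,i}$ plus a $\mathcal G$-measurable term.

The law of each layer depends on the earlier layers only through their pre-activations and directions. So the vectors $r_0,\dots,r_{L_1}$ are independent given $\mathcal G$.

Fix $\ell$ and drop it from the notation. In polar coordinates, $y=(\log r_i)_i$ has density proportional to $e^{\psi(y)}$, where
$$\psi(y)=m\sum_iy_i-\tfrac12r^\top\mathbf Kr-\langle b,r\rangle .$$
Here $\mathbf K$ is the entrywise product of the $\xi$-block of $\Sigma^{-1}$ with the Gram matrix of the directions. By the Schur product theorem, its eigenvalues lie in $[1/(3k),1/c]$. Also $b_i=\sum_j(\Sigma^{-1})_{\xi_i,g_j}\langle\hat\xi_i,g_j\rangle$, so $\|b\|=O(k^{3/2}\sqrt m)$.

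At a maximizer of $\psi$, summing the partial derivatives gives $km=r^\top\mathbf Kr+\langle b,r\rangle$. Thus $\|r\|=O(k^{5/2}\sqrt m)$ there. It follows that $\|\nabla\psi\|_1\le m^2$ on the unit cube around the maximizer. So $\psi\ge\max\psi-1$ on a cube of side $m^{-2}$, and the density of $y$ is at most $(3m^2)^k$. Apply Fact 9.1 to the at least $L/2$ layers. □

*Proof of Theorem 4.* For an integer $0\le j\le L$, let $p_j$ be the probability over $(z,\zeta,\xi_0)$, with the weights fixed, that $S_{L_1}\in[j,j+1)$. Then $\mathbb E\,p_j^k$ is the probability that all $k$ copies land in this interval. We claim
$$\mathbb E\,p_j^k\le\big(O(m^{7/2})/\Lambda\big)^k.\tag{9.1}$$
Events of probability $e^{-\Omega(m^{1/3})}\le\Lambda^{-k}$ can be discarded. For $q=0$, the claim follows from Lemma 9.3.

Let $q=2$. Since $\mathbf M$ is homogeneous of degree $-1$, the law of $X_\ell+\frac12\log(1+\alpha)$ for $\ell\ge1$ does not depend on $\zeta$. Truncate these variables to $[0,1]$ and apply Hoeffding's inequality. W.o.p., for a deterministic number $\lambda$,
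$$\big|S_{L_1}+\tfrac{L_1}2\log(1+\alpha)-\lambda\big|\le\sqrt{mL}.$$
So $S_{L_1}\in[j,j+1)$ confines $\|\zeta\|^2=m\alpha$ to a deterministic interval of length $O(m^{3/2}/\sqrt L)$. The density of $\|\zeta\|^2$ is at most $1/2$. Hence all $k$ copies meet this condition with probability at most $(O(m^{3/2})/\sqrt L)^k$. The condition is $\mathcal G$-measurable, so we may multiply by the bound of Lemma 9.3. This proves (9.1).

By Markov's inequality and a union bound, with probability at least $1-n^{-2}$, every $p_j$ is $O(m^{7/2}/\Lambda)$.

Finally, $S_{L_1}=\log\|\mathbf P_{L_1,0}\xi_0\|$. For a fixed point and fixed weights, $e^{S_{L_1}}/\sigma_1\in[\frac12,2\sqrt m]$ with probability at least $1/2$ over $\xi_0$. So the measure in the theorem is at most twice a sum of $O(\log m)$ of the $p_j$. This is at most $m^4/\Lambda$. □

# 10 Theorem 1: Convergence of Training

Put $H=m^6$, $K=\lfloor d/m^{50}\rfloor$ and $z_{i,t}=\mathbf A_tx_i$. Let $\bar{\mathbf A}$ be the matrix with $\bar{\mathbf A}x=(\mathbf Ax,\zeta)$. Let $\mathcal E$ be the event that:

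- $\|B\|\le2\sqrt m$, and the conclusions of Theorems 3 and 4 hold;
- $0.9\sqrt d\le\|x_i\|\le1.1\sqrt d$ for all $i$;
- every matrix formed by at most $K$ of the inputs has spectral norm at most $2\sqrt d$;
- $\|\Xi_t\|_F,\|\Xi_tx_i\|\le2\sqrt{md}$ for all $i,t$;
- $\|\bar{\mathbf A}_0\bar{\mathbf A}_0^\top-\mathbf I\|\le m^{-3}$.

Gaussian concentration gives $\Pr[\mathcal E]\ge1-O(n^{-2})$. The third item uses a union bound and $K\log n=o(d)$.

Note that $T\le n^3$ and $\sum_{t'\ge t}\rho_{t'}\le2R\rho_t$. On $\mathcal E$, all residuals have magnitude at most $3\sqrt m$, and
$$\sum_j\|\Delta_{j,t}x_i\|+\frac{\nu\rho_t}{\sqrt d}\|\Xi_tx_i\|\le3n\rho_t .\tag{10.1}$$

For $I\subseteq[n]$, let $\mathbf A_t^{-I}$ be the run with the same randomness and with the samples in $I$ deleted. On $\mathcal E$, every such run stays within $6nR\rho_0\le m^{-3}$ of $\mathbf A_0$. Its iterates therefore satisfy $\|\bar{\mathbf A}\bar{\mathbf A}^\top-\mathbf I\|\le m^{-2}$.

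For such a matrix and a fresh Gaussian $x$, the density of $\bar{\mathbf A}x$ is at most twice that of $\mu$ on the ball of radius $\sqrt{2m}$. So for every measurable set $\mathcal S$,
$$\Pr_x[\bar{\mathbf A}x\in\mathcal S]\le2\mu(\mathcal S)+e^{-\Omega(m)}.\tag{10.2}$$

## 10.1 Each Sample Is Active in One Short Window

Let $\tau_i$ be the first time $t$ at which $(z_{i,t},\zeta_i)$ is not good, or $\rho_t\sigma(z_{i,t},\zeta_i)\le Q$. Good points have $\sigma\le e^{L/4}$, so $\tau_i\le\lceil T/4\rceil\le T-H$.

**Claim 10.1.** *On $\mathcal E$, $\Delta_{i,t}=0$ for $t<\tau_i$. Consequently, $\mathbf A_t=\mathbf A_t^{-I}$ for $t\le\min_{i\in I}\tau_i$.*

*Proof.* Let $r\ne0$ be the residual. By property (a), $\eta_t\|\mathbf G_i\|_F\ge0.9\,|r|\sqrt Q$. The loss can decrease by at most $r^2/2\le1.5\sqrt m\,|r|$, so (2.1) fails. □

When the point at time $\tau_i$ is good, write $\sigma_i$ for its sensitivity and $\mathcal B_i$ for its ball.

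**Claim 10.2.** *With probability $1-O(n^{-2})$, $\mathcal E$ holds and, for every $i$:*

*(a) the point at time $\tau_i$ is good, and $Q/4\le\rho_{\tau_i}\sigma_i\le Q$;*

*(b) from time $\tau_i$ on, $z_{i,t}$ and the points proposed by sample $i$ lie within half the radius of $\mathcal B_i$ from its center;*

*(c) $\Delta_{i,t}=0$ for $t\ge\tau_i+H$.*

*Proof.* The run $\mathbf A^{-\{i\}}$ is independent of $x_i$. By Claim 10.1, (10.2) and Theorem 3, the probability that $\mathcal E$ holds and some point at time $\tau_i$ is not good is at most $nT\cdot3n^{-8}$. Exclude this event.

Then $\rho_{\tau_i}\sigma_i\le Q$. By (10.1), all later movement is at most $6nRQ/\sigma_i=o(Q^2/\sigma_i)$, and a proposal adds at most $3Q/\sigma_i$. This gives (b).

Since $\rho_0e^{L/7}>Q$, we have $\tau_i\ge1$. By (10.1), the preceding position $z_{i,\tau_i-1}$ also lies in $\mathcal B_i$. Definition 4.1a then gives
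$$Q<\rho_{\tau_i-1}\,\sigma(z_{i,\tau_i-1},\zeta_i)\le4\rho_{\tau_i}\sigma_i.$$

For $t\ge\tau_i+H$, we have $\rho_t\sigma_i\le Qe^{-m}$. By Definition 4.1b, a proposal changes the output by at most $2/Q$. It changes the loss by at most $6\sqrt m/Q<\kappa$, so it is rejected. □

**Claim 10.3.** *With probability $1-O(n^{-2})$, at most $K$ samples take a nonzero step at any one time.*

*Proof.* Let $K_0=\lfloor K/H\rfloor$, and work on the event of Claim 10.2. Suppose a set $I$ of $K_0$ samples all have $\tau_i=t$. Then each $\bar{\mathbf A}_t^{-I}x_i$, $i\in I$, is good and has sensitivity in $[Q/(4\rho_t),Q/\rho_t]$.

These inputs are independent of each other, of the weights and of $\mathbf A_t^{-I}$. By (10.2) and Theorem 4, the probability that such $I$ and $t$ exist is at most
$$T\binom n{K_0}\Big(\frac{3m^4}\Lambda\Big)^{K_0}\le T\Big(\frac{3e\,nm^4}{\Lambda K_0}\Big)^{K_0}\le Te^{-m}.$$
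Here we used $n/\Lambda\le d/m^C$ and $K_0\ge d/(2m^{56})\ge m$. Each sample is active for at most $H$ iterations, so the claim follows. □

## 10.2 Interference Is Small

Let $\mathbf C_{i,t}=\sum_{j\ne i}\Delta_{j,t}$.

**Claim 10.4.** *With probability $1-O(n^{-2})$, we have $\|\mathbf C_{i,t}x_i\|\le\nu\rho_t$ for all $i$ and all $\tau_i\le t<\tau_i+H$.*

*Proof.* Each nonzero step is $\eta_t$ times a unit vector times $x_j^\top/\|x_j\|$. Claim 10.3 and $\mathcal E$ therefore give
$$\|\mathbf C_{i,t}\|_F\le\eta_t\sqrt K\cdot\frac2{0.9}\le5m^{-25}\rho_t .\tag{10.3}$$
The difficulty is that $\mathbf C_{i,t}$ depends on $x_i$.

Fix $i$ and $t_0$. For any run, let $\mathcal O$ be the event that, at some $t\in[t_0,t_0+H)$, both $\|\mathbf C_{i,t}\|_F\le5m^{-25}\rho_t$ and $\|\mathbf C_{i,t}x_i\|>\nu\rho_t$.

Let $\mathbb P_0$ be the law of the run without sample $i$. Under it, $x_i$ is independent of $\mathbf C_{i,t}$. Any fixed nonzero matrix satisfies $\mathbb E\exp(\|\mathbf Cx\|^2/(4\|\mathbf C\|_F^2))\le\sqrt2$, by Jensen's inequality. Hence
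$$\mathbb P_0[\mathcal O]\le2H\,e^{-m^{30}/100}.$$

Let $\mathbb P_1$ be the law of the run in which sample $i$ takes part only during $[t_0,t_0+H)$. Condition on the data, the initial weights and all the $U_t$. Both runs are then Markov chains with Gaussian transitions of standard deviation $\nu\rho_t/\sqrt d$ per entry.

Their transition means differ in only $H$ steps, and by at most $2\rho_t/\sqrt d$ in Frobenius norm. Each such step multiplies the second moment of the likelihood ratio by at most $e^{4/\nu^2}$. By Cauchy–Schwarz,
$$\mathbb P_1[\mathcal O]^2\le e^{4H/\nu^2}\,\mathbb P_0[\mathcal O]=e^{4m^{26}}\,\mathbb P_0[\mathcal O]\le e^{-2m}.$$

On $\mathcal E\cap\{\tau_i=t_0\}$, the true run agrees with this second run up to time $t_0+H$. Take a union bound over $i$ and $t_0$, and use (10.3). □

## 10.3 Each Sample Is Fitted and Stays Fitted

*Proof of Theorem 1.* Fix $i$, and drop it from $z_{i,t}$ and $\sigma_i$. Define the residuals before and after the sample's own step:
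$$r_t=\Phi(z_t)-y_i,\qquad r_t^+=\Phi(z_t+\Delta_{i,t}x_i)-y_i .$$
The test (2.1) ensures $|r_t^+|\le|r_t|$.

**Fitting.** Condition on the data, the weights and the run up to time $\tau_i$. Assume Claim 10.2a and the bounds on $\|x_i\|$ and $\|B\|$ in $\mathcal E$. Then $\sigma$, $v$ and $E$ are fixed. Call $t$ *resonant* if
$$3m^2\le\rho_t\sigma\le9m^2.$$
There are between $R$ and $2R$ resonant times, all in $(\tau_i,\tau_i+H)$.

At a resonant time, the preceding noise $\Xi_{t-1}$ adds to $s(z_t)$ an independent Gaussian of standard deviation at least $\nu$. So, except with probability $2R/(\nu Q)$, we have $s(z_t)\notin E$ at all resonant times.

Call a resonant time *ready* if $z_t$ lies within half the radius of $\mathcal B_i$ from its center, $s(z_t)\notin E$, and $|r_t|>1/(2m)$. At a ready time, the fresh variable $U_t$ places the proposed point uniformly on a segment parallel to $\nabla\Phi(z_t)$. This segment lies in $\mathcal B_i$, and its length is between $2.7m^2/\sigma$ and $10m^2/\sigma$.

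By Definition 4.1d, $s$ varies by more than $m^2$ along the segment. By Definition 4.1c, the segment contains a point where $\Phi=y_i$. By Definition 4.1b, all its points within $1/(10m^2\sigma)$ of that point have residual at most $1/(8m)$ in magnitude. The proposal *hits* this set with conditional probability at least $1/(100m^4)$.

A hit lowers the loss by at least $1/(9m^2)$. Definition 4.1d gives $\eta_t\|\mathbf G_i\|_F\le60m^{7/2}$, so a hit passes (2.1).

The probability that all resonant times are ready and none is a hit is at most $(1-\frac1{100m^4})^R\le e^{-m/100}$. Outside these exceptional events, Claim 10.2b shows that some resonant time $t_*$ has
$$|r_{t_*}^+|\le\frac1{2m}.$$

**Staying fitted.** Let $e_t=\mathbf C_{i,t}x_i+\nu\rho_t\Xi_tx_i/\sqrt d$. By Claim 10.2b and Definition 4.1b, for $t\ge t_*$,
$$|r_{t+1}|\le|r_t^+|+m\sigma\|e_t\|+1/Q .$$
Before time $\tau_i+H$, Claim 10.4 gives $\|e_t\|\le3\sqrt m\,\nu\rho_t$. Afterwards, (10.1) gives $\|e_t\|\le3n\rho_t$, and $\rho_t\sigma\le Qe^{-m}$. Summing over $t$,
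$$|r_T|\le\frac1{2m}+3m^{3/2}\nu\cdot2R\cdot9m^2+6mnRQe^{-m}+\frac TQ\le\frac1{2m}+O(m^{-3/2})\le\frac1m .$$
Take a union bound over $i$. The total failure probability is $O(n^{-2})\le1/n$. □

# 11 Theorem 2: Optimality

We adapt the counting method of Goldberg and Jerrum [12]. It rests on Warren's theorem [27]: $N$ real polynomials of degree at most $D$ in $p$ variables realize at most $(8eDN)^p$ sign patterns in $\{-1,0,1\}^N$.

*Proof of Theorem 2.* By scale invariance, $h_\ell=a_\ell/r_\ell$ with $r_\ell=\|a_\ell\|$, where
$$a_0=\Pi\phi(\mathbf Ax),\qquad a_\ell=\Pi\phi\big(\mathbf W_\ell a_{\ell-1}+r_{\ell-1}\mathbf V_\ell\zeta/\sqrt m\big).$$
An $a_\ell$ that vanishes is replaced by the fixed unit vector.

For each input, guess the signs of all pre-activations and the layers where a replacement occurs. There are $2^{O(mL)}$ guesses. Under a guess, consider the rescaled pre-activations above, the squared norms before replacement, and $\langle B,a_L\rangle$. These $O(mL)$ expressions are polynomials in the weights and the $r_j$. Their signs determine whether the guess is correct and, if it is, the sign of $f(x)$.

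Give $r_j$ degree $j+1$. Then every expression has degree at most $2L+2$. Moreover, $r_j^2$ is a polynomial of degree at most $2j+2$ in the weights and $r_0,\dots,r_{j-1}$.

Eliminate the $r_j$ from last to first. An expression reduces to the form $P+P'r_j$, with $P,P'$ free of $r_j$. Its sign is determined by the signs of
$$P,\qquad P',\qquad r_j^2,\qquad P^2-P'^2r_j^2 .$$
Each round multiplies the number of expressions by at most four and the degree bound by at most two.

In the end, all $n$ output signs are determined by the signs of $n2^{O(mL)}$ polynomials of degree $2^{O(L)}$ in the $p$ free weights. Warren's theorem gives the result. □

The Bernstein, Hoeffding and Gaussian matrix inequalities used throughout can be found in [13, 16]. For Hermite projections and Wick's formula, see [15].
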